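# Local minimax exponents for estimation of Kullback–Leibler divergence from an exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract** The accuracy with which one can estimate the minimal Kullback–Leibler divergence from a parametric model depends on the size of that divergence. We determine this dependence up to logarithmic factors. The model is an exponential family in dimension $d$, subject to regularity conditions which hold for normal families and for smooth positive families on a cube. The true density has an exponential moment, and its square root lies in a Besov ball of smoothness $s>0$. It may vanish or be unbounded. Within divergence $\Delta\le1/2$ of a model density $f_0$, the best worst-case length of an honest confidence interval is
$$\rho=n^{-4s/(4s+d)}+(\Delta/n)^{1/2}+b,\qquad\text{where}\quad n\,b^{1+d/(2s)}\,\tau(b\vee\Delta)=\Delta .$$
Here $\tau$ is the quantile function of $f_0(X)$ under $f_0$. For $\Delta\ge1/n$, the minimax error of estimation is $\min(\Delta,\rho)$. It is attained by a single bias-corrected local likelihood estimator, which needs only an upper bound on $s$.

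**Keywords** Local likelihood · Kullback–Leibler divergence · Bandwidth · Local minimax rate · Honest confidence interval

## 1 Introduction

Local likelihood methods fit a simple model within each small window of the sample space (Hjort and Jones 1996; Loader 1996). Lee and Park (2006) used them to estimate how far a density $g$ lies from a parametric family $\mathcal F$. For nonnegative integrable functions $g$ and $q$, write
$$D(g,q)=\int\Big\{g\log\frac gq-g+q\Big\},\qquad D=D(g)=\min_{f\in\mathcal F}D(g,f).\tag{1}$$
For densities, $D(g,q)$ is the Kullback–Leibler (KL) divergence. Lee and Park obtained root-$n$ normal limits for smooth densities on a compact interval. They observed that the limits degenerate when $D=0$, and asked for the rate in that case. They also stressed that a good bandwidth depends on $D$. Since a model worth assessing usually has $D$ small but not zero, both points lead to one question: how accurately can $D$ be determined, as a function of $D$ itself?

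Existing results treat the two ends of the range. For Hölder densities bounded away from zero, the worst-case rate is $n^{-4s/(4s+d)}+n^{-1/2}$; see Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996). Han et al. (2020) showed that entropy is much harder to estimate without a lower bound on the density, and found the worst-case rate for smoothness at most two. Berrett et al. (2019) obtained efficiency on unbounded supports under pointwise bounds on the derivatives relative to the density. At $D=0$ the question is one of goodness-of-fit testing. See Ingster (1987) and, for rates that depend on the null density, Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021).

The closest work on the intermediate range concerns tolerant testing. Canonne et al. (2022) and Kania et al. (2025) found, up to logarithms, how testing rates interpolate to estimation rates in total variation and $\ell_p$ distances. KL neighbourhoods of discrete models were studied by Liu and Lindsay (2009) and Daskalakis et al. (2018).

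In this paper we answer the question, up to logarithmic factors, for every smoothness and dimension. We assume that $\sqrt g$ is smooth in the $L_2$ sense and that $g$ has an exponential moment. In the simplest case, the smoothness condition is a bound on the Fisher information. No upper or lower bound on $g$ is imposed.

The answer contains a third term besides the two classical ones. This term depends on the model through the quantiles of the model density, and it is often the largest. It separates normal models from positive models on a cube by a power of $n$, even in one dimension. We give an estimator which attains the local rate with a data-driven bandwidth, an honest confidence interval of the optimal length, and matching lower bounds.

Section 2 defines the procedures and states their properties. Section 3 evaluates the rates for several models. The assumptions and proofs are in the Appendix.

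## 2 Estimation of Kullback–Leibler divergence

Let $\mathcal X\subset\mathbb R^d$ be a product of intervals, each equal to $(0,1)$, $(0,\infty)$ or $\mathbb R$. The model is
$$\mathcal F=\{f_\theta:\theta\in\Omega\},\qquad f_\theta(x)=\mu(x)\exp\{t(x)^{\rm T}\theta-\psi(\theta)\},\qquad\Omega\subset\mathbb R^p .\tag{2}$$
Let $\theta^G$ minimise $D(g,f_\theta)$, and let $P$ be the law with density $g$.

Fix an integer $r\ge0$ and let $0<s\le r+1$. Put $\nabla_yu(x)=u(x+y)-u(x)$ and $|u|_s=\sup_{y\ne0}|y|^{-s}\|\nabla_y^{r+1}u\|_2$, the norm being taken where the difference is defined. The true density belongs to
$$\mathcal G_s=\Big\{g:\ |\sqrt g\,|_s\le M,\ \int e^{|x|/M}g(x)\,{\rm d}x\le M\Big\}.\tag{3}$$
For $r=0$ and $s=1$, the first condition amounts to a bound on $\int|\nabla g|^2/g$.

Fix $f_0\in\mathcal F$, with law $F_0$, and let $\mathcal G_s(\Delta)=\{g\in\mathcal G_s:D(g,f_0)\le\Delta\}$ for $0\le\Delta\le1/2$. Our procedures do not use $f_0$ or $\Delta$. Let $\tau(z)=\inf\{y\ge0:F_0(f_0\le y)\ge z\}$, and define
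$$b_n(\Delta)=\sup\big\{b\in[0,1/2]:\ n\,b^{1+d/(2s)}\,\tau(b\vee\Delta)\le\Delta\big\},\tag{4}$$
$$\rho_n(\Delta)=a_n+(\Delta/n)^{1/2}+b_n(\Delta),\qquad a_n=n^{-4s/(4s+d)}.\tag{5}$$

We write $A\lesssim B$ if $A\le C(\log n)^CB$, and $A\asymp B$ if $A/B$ lies between two positive constants. Constants do not depend on $n$, $g$ or $\Delta$. The abbreviation w.h.p. means with probability tending to one, uniformly in $g$ and $\Delta$.

### 2.1 Definition of estimators

For convenience let the sample size be $3n$. Split the sample into three equal parts, with empirical measures $P_1,P_2,P_3$. Let $\hat f=f_{\hat\theta}$ be the maximum likelihood fit to the first part, and $\hat F$ its law. Put $L=\lceil\log n\rceil$ and $\ell_n=(\log n)^K$, where $K$ is a sufficiently large constant depending only on $d$.

The bandwidths are the numbers $h=2^{-j}$ with $1\le h^{-d}\le n^2$. For each $h$, divide
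$$\mathcal X_n=\mathcal X\cap\big[-\lceil\log^2n\rceil,\lceil\log^2n\rceil\big]^d$$
into dyadic cubes $I$ of side $h$, called cells. Let $K_I$ be the kernel of the $L_2(I)$ projection onto polynomials of degree at most $2r$, so that $|K_I|\le Ch^{-d}$. Write $\pi_IP=\int_IK_I(\cdot,y)\,{\rm d}P(y)$ and $c_I=P_1(I)/h^d$. Call $I$ *regular* if
$$nP_1(I)\ge\log^2n\quad\text{and}\quad\sup_I|\pi_IP_1/c_I-1|\le1/4 .$$
Let $N_h$ be the number of irregular cells.

On an irregular cell, let $\hat q_I$ maximise the local likelihood
$$\mathcal L_I(q)=\int_I\log q\,{\rm d}P_2-\int_Iq$$
over the finite set $\mathcal Q_I$ of functions $q=v^2+1/n$. Here $v$ is a polynomial of degree at most $r$ whose coefficients, in a fixed $L_2(I)$-orthonormal basis, lie in $n^{-2}\mathbb Z\cap[-1,1]$.

On a regular cell we remove the cost of fitting by expanding the logarithm. Let ${\rm Log}(u)=\sum_{j=1}^L(-1)^{j-1}u^j/j$, and define
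$$\Psi_I(P)=\begin{cases}\displaystyle\int_I\Big\{\log\frac{c_I}{\hat f}+{\rm Log}\Big(\frac{\pi_IP}{c_I}-1\Big)\Big\}{\rm d}P-P(I)+\hat F(I),&I\text{ regular},\\[2ex]\displaystyle\int_I\log\frac{\hat q_I}{\hat f}\,{\rm d}P-\int_I\hat q_I+\hat F(I),&I\text{ irregular}.\end{cases}\tag{6}$$
The sum $\Psi_h=\sum_I\Psi_I$ is a polynomial in $P$ of degree at most $L+1$. Let $\hat D_h$ be its U-statistic from the third part of the sample. That is, each integral against $P^j$ is replaced by an average over $j$-tuples of distinct observations. The bandwidth is chosen by maximisation:
$$\tilde D=\max_h\big(\hat D_h-\ell_nh^{-d/2}/n\big)_+ .\tag{7}$$
Our estimator $\hat D$ is the average of $\tilde D$ over the three cyclic permutations of the parts.

For the confidence interval we also need a rough upper limit for $D$. Let $\eta$ be the local scale of the model given in (C2) of the Appendix. Call a cell *flat* if $\sup_I\eta\ge h\log n$. For $\nu=2^{-i}\in[n^{-2},1]$, call it *active* if it is flat, $\hat F(I)\ge\nu$ and $P_1(I)\le4\hat F(I)+n^{-1}\log^2n$. Let $E$ be the complement in $\mathcal X$ of the active cells, and put
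$$\Theta_{h,\nu}(P)=P(E)+\hat F(E)+\sum_{I\text{ active}}\Theta_I,\qquad\Theta_I=\frac{h^d}{\hat F(I)}\int_I\{\pi_I(P-\hat F)\}^2 .\tag{8}$$
Let $\hat\Theta_{h,\nu}$ be its U-statistic from the third part. Define
$$\hat U=\ell_n\min_{h,\nu}\Big\{(\hat\Theta_{h,\nu})_++h^{2s}+\frac{h^{-d/2}}n+\frac1{n^2\nu}\Big\},\qquad R_n=\min_h\Big\{h^{2s}+\frac{h^{-d/2}+N_h}n\Big\}.$$
The interval is
$$\mathcal C_n=\big\{y\in[0,\hat U]:\ |y-\tilde D|\le5\ell_nR_n+(\ell_n\hat U/n)^{1/2}\big\}.\tag{9}$$

*Remark 2.1* Evaluating a local fit on observations not used in fitting follows the second estimator of Lee and Park (2006). Unbiased estimation of an approximating polynomial is used by Lepski et al. (1999), Wu and Yang (2016) and Han et al. (2020). The rule (7) follows Laurent and Massart (2000). It works here because the smoothing bias and the fitting bias are both negative.

### 2.2 Theoretical properties

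Let $S_n=\int\log(g/f_{\theta^G})\,{\rm d}(P_3-P)$. Under (C1)–(C3), we show that for $g\in\mathcal G_s$, w.h.p.,
$$|\tilde D-D-S_n|\le4\ell_nR_n,\qquad\tilde D\le(D+S_n)_+,\qquad S_n^2\le\ell_n(D+1/n)/n,\tag{10}$$
$$D\le\hat U.\tag{11}$$
The fitting cost in $R_n$ is proportional to the number of irregular cells only. A density can make a cell irregular only where the model has little mass or varies rapidly, or by spending some of its divergence there. This is how $\Delta$ and $\tau$ enter. Under (C1)–(C4), we show that for $g\in\mathcal G_s(\Delta)$, w.h.p.,
$$\min(\Delta,R_n)\lesssim\rho_n(\Delta),\qquad\hat U\lesssim\Delta+\rho_n(\Delta).\tag{12}$$

For $\Delta\ge1/n$, (10) gives $|\tilde D-D|\lesssim\min\{\Delta,R_n+(\Delta/n)^{1/2}\}$. Also $N_h\lesssim h^{-d}$, so that always $R_n\lesssim n^{-2s/(2s+d)}$. Averaging over the three permutations, and using (12) for (i) and the central limit theorem for (ii), we obtain the first theorem.

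**Theorem 2.1** *Assume (C1)–(C4). The estimator $\hat D$, which does not depend on $s$, $M$, $f_0$ or $\Delta$, has the following properties.*

*(i) For $1/n\le\Delta\le1/2$ and $g\in\mathcal G_s(\Delta)$, w.h.p.,*
$$|\hat D-D|\lesssim\min\{\Delta,\rho_n(\Delta)\}.$$

*(ii) If $s>d/2$, then for each fixed $g\in\mathcal G_s$,*
$$\sqrt{3n}\,(\hat D-D)\longrightarrow N(0,\sigma^2),\qquad\sigma^2={\rm var}\log\{g(X)/f_{\theta^G}(X)\}.$$

By (10) and (11), $\mathcal C_n$ covers $D$ w.h.p. Its length is at most $\hat U$, and at most twice the radius in (9). By the second part of (12), the smaller of these is $\lesssim\min(\Delta,R_n)+\rho_n(\Delta)$. The first part of (12) then gives the second theorem.

**Theorem 2.2** *Assume (C1)–(C4), with $s$ known. Then $\inf_{g\in\mathcal G_s}\Pr(D\in\mathcal C_n)\to1$. For $0\le\Delta\le1/2$ and $g\in\mathcal G_s(\Delta)$, w.h.p., the length of $\mathcal C_n$ is $\lesssim\rho_n(\Delta)$.*

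For the converse, let $\Lambda$ be a sufficiently large power of $\log n$. Let $0\le\Delta\le1/\Lambda$ and $0<m\le\rho_n(\Delta)/(4\Lambda)$. We construct two priors $\Pi_0,\Pi_1$ on $\mathcal G_s$ whose marginal laws for the sample are at total variation distance $o(1)$, and a number $y$, such that
$$\begin{aligned}&D(g,f_0)\le C\Delta,&&D(g)\le y&&\text{under }\Pi_0,\\&D(g,f_0)\le C(\Delta+m),&&D(g)\ge y+cm/\log n&&\text{under }\Pi_1.\end{aligned}\tag{13}$$
No estimator can resolve the gap in (13). Moreover, an interval with coverage $1-\alpha$ must span the gap with probability at least $1-2\alpha-o(1)$ under $\Pi_0$.

Since $\tau$ is nondecreasing, $\rho_n(\Delta/\Lambda)\ge\rho_n(\Delta)/\Lambda$. We may therefore apply (13) with $\Delta/\Lambda$ in place of $\Delta$. Taking $m=\min\{\Delta,\rho_n(\Delta)\}/(4\Lambda^2)$ for (i) and $m=\rho_n(\Delta)/(4\Lambda^2)$ for (ii) gives the third theorem.

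**Theorem 2.3** *Assume (C1)–(C3). There is a constant $C$ for which the following hold, uniformly in $\Delta$.*

*(i) For $0<\Delta\le1/2$, every estimator $T_n$ satisfies*
$$\sup_{g\in\mathcal G_s(\Delta)}\Pr\Big[|T_n-D|\ge\frac{\min\{\Delta,\rho_n(\Delta)\}}{(\log n)^C}\Big]\ge\frac12-o(1).$$

*(ii) For $0\le\Delta\le1/2$, every interval $\mathcal C$ which covers $D$ with probability at least $1-\alpha$ throughout $\mathcal G_s$ satisfies*
$$\sup_{g\in\mathcal G_s(\Delta)}\Pr\Big[{\rm length}(\mathcal C)\ge\frac{\rho_n(\Delta)}{(\log n)^C}\Big]\ge1-2\alpha-o(1).$$

*Remark 2.2* For fixed $\Delta>0$ we have $b_n(\Delta)\asymp n^{-2s/(2s+d)}$. Thus uniform root-$n$ estimation is impossible when $s<d/2$, whereas the threshold for Hölder densities bounded away from zero is $d/4$.

*Remark 2.3* When $g\in\mathcal F$, (10) shows that $\hat D=0$ w.h.p. A pointwise rate at the model therefore reflects the estimator rather than the difficulty of the problem. The intrinsic quantity is the length of an honest interval, which is $n^{-4s/(4s+d)}$ up to logarithms. We do not derive the null limit laws of Lee and Park's own estimators, and we do not determine the sharp powers of $\log n$.

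## 3 Examples

Suppose that $\tau(z)$ equals $z^\gamma$ up to constants and powers of $\log(1/z)$, where $0\le\gamma\le1$. Then (C4) holds. This is immediate for $\gamma=1$. For $\gamma<1$, it follows because the set $\{f_0<\tau(z)\}$ has volume at most $\int_0^z{\rm d}u/\tau(u)$. Solving (4) for $\Delta\ge1/n$ gives, up to logarithms,
$$b_n(\Delta)=\min\Big\{\Big(\frac{\Delta^{1-\gamma}}n\Big)^{2s/(2s+d)},\ \Big(\frac\Delta n\Big)^{2s/\{2s(1+\gamma)+d\}}\Big\}.\tag{14}$$

The following families satisfy the assumptions, with the natural parameter in a compact convex set.

* **Positive families on a cube**, with $\log\mu$ and $t$ of class $C^{r+1}$ on the closed cube. Here $\eta=1$ and $\gamma=0$, so that $b_n(\Delta)\asymp(\Delta/n)^{2s/(2s+d)}$.
* **Beta families** with shape parameters $a_1,a_2>2s$. Here $\eta(x)=x(1-x)$ and $\gamma=1-1/\max(a_1,a_2,1)$.
* **Gamma families** with shape parameter greater than $2s$. Here $\eta(x)=\min(x,1)$ and $\gamma=1$.
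* **Normal families** on $\mathbb R^d$. Here $\eta(x)=1/(1+|x|)$ and $\gamma=1$.

Table 1 lists some exponents, computed from (5) and (14). The positive and normal models agree at the two ends of the range and differ in between.

**Table 1** *The exponent $e$ in $\rho_n(\Delta)=n^{-e+o(1)}$ for $s=1$*

| $d$ | Model | $\Delta=1/2$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |
|---|---|---|---|---|---|---|
| 1 | Positive | 1/2 | 5/8 | 3/4 | 4/5 | 4/5 |
| 1 | Normal | 1/2 | 5/8 | 2/3 | 7/10 | 4/5 |
| 4 | Positive | 1/3 | 5/12 | 1/2 | 1/2 | 1/2 |
| 4 | Normal | 1/3 | 1/3 | 3/8 | 7/16 | 1/2 |

The bandwidth used to bound $R_n$ in the proof of (12) is $\{a_n+b_n(\Delta)\}^{1/(2s)}$, up to logarithms. For a positive model it is $(\Delta/n)^{1/(2s+d)}$ when $b_n(\Delta)$ exceeds $a_n$. Thus, for estimating the divergence, the bandwidth decreases as the density approaches the model.

The results also limit the use of the normal approximation. By (18) below, $\sigma^2\lesssim D+1/n$, which suggests intervals of length $(\Delta/n)^{1/2}$. Let $s>d/2$ and $\Delta=n^{-u}$. For a positive model, honest intervals of this length exist, up to logarithms, exactly when $u\le(4s-d)/(4s+d)$. For a normal model they exist exactly when $u\le(2s-d)/(2s+d)$.

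## 4 Appendix

### A.1 Assumptions

Let $W=1+|t|+|\log\mu|$.

(C1) $\Omega$ is compact and convex. Near $\Omega$, the function $\psi$ is finite and has a positive definite Hessian.

(C2) There is a 1-Lipschitz function $\eta:\mathcal X\to(0,1]$ such that, for all $\theta\in\Omega$, $\log f_\theta$ is of class $C^{r+1}$,
$$|\partial^j\log f_\theta|\le C\eta^{-|j|}\quad(1\le|j|\le r+1),\qquad\int(\eta^{-2s}+e^{c|x|})f_\theta\le C .$$

(C3) $\int_{\mathcal X}\exp(cW^{1/2}-|x|)\,{\rm d}x<\infty$ for some $c>0$. The radius $M$ is at least a constant $M_0$ depending on the model, $r$ and $s$.

(C4) For $0<z\le1/2$ and $R\ge1$, the set $\{x\in\mathcal X:|x|\le R,\ f_0(x)<\tau(z)\}$ has volume at most $C\{R+\log(1/z)\}^Cz/\tau(z)$.

### A.2 Preliminary inequalities

Throughout, $n$ is large. In A.2–A.4 the powers of $\log n$ hidden in $\lesssim$ depend only on $d$, so they can be absorbed in $\ell_n$.

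Let $H^2(g,q)=\int(\sqrt g-\sqrt q)^2$. A subscript on $H$, $D$ or the $L_2$ norm restricts the domain of integration. We use without comment the inequalities $H^2\le D(g,q)$,
$$\Big(\int_A|g-q|\Big)^2\le2H_A^2\int_A(g+q),\qquad\Big|\Big(\int_Ag\Big)^{1/2}-\Big(\int_Aq\Big)^{1/2}\Big|\le H_A .$$

*The model lies in $\mathcal G_s$.* By (C2), $|\partial^j\sqrt{f_\theta}|\le C\sqrt{f_\theta}\,\eta^{-|j|}$. If $\eta(x)\ge2(r+1)|y|$, then $\eta$ and $f_\theta$ vary by bounded factors between $x$ and $x+(r+1)y$. Hence $|\nabla^{r+1}_y\sqrt{f_\theta}|\le C\sqrt{f_\theta}\,(|y|/\eta)^s$ at $x$. Otherwise $\eta\le3(r+1)|y|$ at every point entering the difference, and $\sqrt{f_\theta}\le C\sqrt{f_\theta}\,(|y|/\eta)^s$ at each of them. Squaring and integrating gives $|\sqrt{f_\theta}|_s\le C$.

*Approximation.* Let $v_I$ be the $L_2(I)$ projection of $\sqrt g$ onto polynomials of degree at most $r$, and put $e_I=\|\sqrt g-v_I\|_I^2$. Whitney's inequality (see DeVore and Popov 1988) states that $e_I$ is at most a constant times the average, over $|y|\le\sqrt d\,h$, of the squared $L_2$ norm of $\nabla_y^{r+1}\sqrt g$ within $I$. Summing over the dyadic cubes of side $h\le1$ in $\mathcal X$ gives
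$$\sum_Ie_I\le Ch^{2s}.\tag{15}$$
Since $\int_I|g-v_I^2|\le2\{P(I)e_I\}^{1/2}$ and $\pi_I$ reproduces $v_I^2$,
$$\|\pi_IP-v_I^2\|_I^2\le Ch^{-d}P(I)e_I .\tag{16}$$

*Tails.* We have $|v_I|\le Ch^{-d/2}$. Where $\sqrt g$ exceeds twice this bound, $g\le4(\sqrt g-v_I)^2$. Thus (15) gives $P(g>y)\le Cy^{-2s/d}$. By (C3), the set $\{W>y,\ |x|\le c\sqrt y/4\}$ has volume at most $Ce^{-3c\sqrt y/4}$. Removing the events $|x|>c\sqrt y/4$ and $g>e^{c\sqrt y/4}$, we obtain
$$P(\log_+g+W>y)\le Ce^{-c'\sqrt y}.\tag{17}$$

Let $q\ge\min(1/n,\min_\theta f_\theta)$ be integrable, and put $Y=\log n+\log_+g+CW$, so that $\log_+(g/q)\le Y$. Consider the functions $g\log(g/q)-g+q$ and $g\log^2(g/q)$. Where $g\le q$, both are at most $C(\sqrt g-\sqrt q)^2$. Elsewhere both are at most $CY^2(\sqrt g-\sqrt q)^2\le CY^2g$. Splitting at $Y=\log^3n$ and using (17) yields
$$D(g,q)+\int g\log^2(g/q)\lesssim H^2(g,q)+1/n .\tag{18}$$
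Also, $P$ and all model laws give mass $o(1/n)$ to $\mathcal X\setminus\mathcal X_n$.

*The first part of the sample.* By (C1),
$$c|\hat\theta-\theta^G|^2\le D(g,\hat f)-D\le(\hat\theta-\theta^G)^{\rm T}\int t\,{\rm d}(P_1-P).$$
By (17) and Chebyshev's inequality, w.h.p.,
$$|\hat\theta-\theta^G|^2+D(g,\hat f)-D\le n^{-1}\log n .\tag{19}$$
Apply Bernstein's inequality to a polynomial basis on each cell. W.h.p., for all bandwidths and cells,
$$|P_1(I)-P(I)|+h^d\sup_I|\pi_I(P_1-P)|\le C\Big[\Big\{\frac{P(I)\log n}n\Big\}^{1/2}+\frac{\log n}n\Big].\tag{20}$$
The right side is $o\{P(I)\}$ whenever $P(I)$ or $P_1(I)$ is at least $n^{-1}\log^2n$. In A.3–A.5 we condition on a first part satisfying (19) and (20).

*U-statistics.* Let $\Psi$ be a polynomial in $P$ of degree at most $n/2$. Let $\Psi^{(j)}(x_1,\dots,x_j)$ be its $j$th derivative at $P$ in the directions $\delta_{x_1},\dots,\delta_{x_j}$. The $j$th term in the Hoeffding decomposition of its U-statistic has as kernel the degenerate projection of $\Psi^{(j)}/j!$. Therefore
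$${\rm var}\,\hat\Psi\le\sum_{j\ge1}\frac{2^j}{j!\,n^j}\int\{\Psi^{(j)}\}^2\,{\rm d}P^j .\tag{21}$$

### A.3 Proof of (10)

Let $q_h$ equal $\pi_IP$ on regular cells, $\hat q_I$ on irregular cells, and $\hat f$ outside $\mathcal X_n$. Put $B_h=D(g,q_h)$. On a regular cell, (20) gives $|q_h/c_I-1|\le1/3$, $c_I\asymp P(I)/h^d$ and $nP(I)\ge\frac12\log^2n$. In particular (18) applies to $q_h$. Since ${\rm Log}(u)=\log(1+u)+O(1/n)$ for $|u|\le1/3$,
$$\Psi_h(P)=D(g,\hat f)-B_h+O(1/n).$$

We first bound the stochastic error, conditionally on the first two parts. Apply (21) to the functional $P'\mapsto\Psi_h(P')-\int\log(g/f_{\theta^G})\,{\rm d}P'$. Its first derivative at $P$ is
$$\log\frac{q_h}g+\log\frac{f_{\theta^G}}{\hat f}+\sum_{I\text{ regular}}1_I\int_IK_I(\cdot,y)\Big\{\frac{g(y)}{q_h(y)}-1\Big\}{\rm d}y+O(1/n).$$
The last integral is bounded by $CP(I)^{-1}\int_I|g-q_h|\le CH_I(g,q_h)P(I)^{-1/2}$. By (18) and (19), the squared $L_2(P)$ norm of the derivative is $\lesssim B_h+1/n$.

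For $j\ge2$, the $j$th derivative vanishes unless all its arguments lie in one regular cell. On such a cell, with $u=q_h/c_I-1$, it equals
$$\int_I{\rm Log}^{(j)}\{u(y)\}\prod_{i}\frac{K_I(y,x_i)}{c_I}\,{\rm d}P(y)+\sum_i{\rm Log}^{(j-1)}\{u(x_i)\}\prod_{i'\ne i}\frac{K_I(x_i,x_{i'})}{c_I}.$$
We have $|{\rm Log}^{(j)}(u)|\le j!(3/2)^j$ and $|K_I/c_I|\le C/P(I)$. Hence this derivative is bounded by $C^jj!\,P(I)^{1-j}$. The contribution of the cell to (21) is at most
$$n^{-2}\sum_{j=2}^{L+1}C^jj!\,\{nP(I)\}^{2-j}\le Cn^{-2},$$
because $j!\le2(L+1)^{j-2}$ and $L=o\{nP(I)\}$.

There are $\lesssim h^{-d}$ cells, so ${\rm var}(\hat D_h-S_n)\lesssim B_h/n+h^{-d}/n^2$. Use Chebyshev's inequality for each of the $O(\log n)$ bandwidths, together with (19). W.h.p., for all $h$,
$$|\hat D_h-D-S_n+B_h|\le\tfrac12B_h+\ell_nh^{-d/2}/n .\tag{22}$$

Next we bound $B_h$. On a regular cell, (16) gives
$$H_I^2(g,q_h)\le2e_I+2\int_I(v_I^2-q_h)^2/q_h\le Ce_I .$$
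For irregular cells we use the argument of Barron and Cover (1991). For each $q\in\mathcal Q_I$, the inequality $1+y\le e^y$ gives
$$\mathbb E\exp\big[\tfrac n2\{\mathcal L_I(q)-\mathcal L_I(g)+H_I^2(g,q)\}\big]\le1 .$$
Sum over $q$ and use Jensen's inequality. For any fixed $q_I^*\in\mathcal Q_I$, the bound $\mathcal L_I(\hat q_I)\ge\mathcal L_I(q_I^*)$ then gives
$$\mathbb EH_I^2(g,\hat q_I)\le D_I(g,q_I^*)+2n^{-1}\log|\mathcal Q_I| .$$
Choose $q_I^*$ by rounding the coefficients of $v_I$. By (15) and (18), $\sum_ID_I(g,q_I^*)\lesssim h^{2s}+1/n$. Moreover $\log|\mathcal Q_I|\le C\log n$, and the set of irregular cells is fixed by the first part of the sample. Markov's inequality and (18) show that, w.h.p., for all $h$,
$$B_h\le\ell_n\{h^{2s}+(N_h+1)/n\}.\tag{23}$$

The third assertion of (10) follows from (18) and Chebyshev's inequality. It implies $D+S_n\ge-\ell_n/n$. The second assertion follows from (22), since $B_h\ge0$. Together they give $\tilde D\le D+S_n+\ell_nR_n$. Finally, (22) and (23) give $\tilde D\ge D+S_n-4\ell_nR_n$. This proves (10).

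### A.4 Proof of (11)

Write $\Theta=\Theta_{h,\nu}(P)$, and let $v_I',e_I'$ be the analogues of $v_I,e_I$ for $\hat f$. We claim that on an active cell
$$H_I^2(g,\hat f)\le C(\Theta_I+e_I+e_I').$$
Note that $\Theta_I\ge\{P(I)-\hat F(I)\}^2/\hat F(I)$. If $P(I)>4\hat F(I)$, this is at least $P(I)+\hat F(I)$, which proves the claim.

Suppose instead that $P(I)\le4\hat F(I)$. On a flat cell every $f_\theta$ is constant up to a factor $1+O(1/\log n)$, by (C2). Hence $v_I'\ge c\{\hat F(I)/h^d\}^{1/2}$, and
$$\big\||v_I|-v_I'\big\|_I^2\le Ch^d\hat F(I)^{-1}\|v_I^2-v_I'^2\|_I^2 .$$
The claim now follows from (16), applied to $g$ and to $\hat f$. By (15) and (18), it yields
$$D\le D(g,\hat f)\lesssim\Theta+h^{2s}+1/n .$$

On active cells, (20) gives
$$P(I)/\hat F(I)\lesssim1+(n\nu)^{-1}.\tag{24}$$
The first derivative of $\Theta$ has squared $L_2(P)$ norm at most $P(E)+C\sum\Theta_IP(I)/\hat F(I)$. The second has squared norm at most
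$$C\sum\{P(I)/\hat F(I)\}^2\lesssim h^{-d}+\Theta/\nu .$$
By (21), ${\rm var}\,\hat\Theta_{h,\nu}\lesssim h^{-d}/n^2+\Theta\{1/n+1/(n^2\nu)\}$. There are $O(\log^2n)$ pairs $(h,\nu)$. So, w.h.p., for all of them,
$$\big(|\hat\Theta_{h,\nu}-\Theta|-\tfrac12\Theta\big)_+\lesssim h^{-d/2}/n+1/(n^2\nu).\tag{25}$$
Combining (25) with the bound on $D$ proves (11).

### A.5 Proof of (12)

By (C2), the cells which are not flat have total $F_0$-mass $\lesssim h^{2s}$. For $1/n\le z\le1/2$ we have $z\le F_0\{f_0\le\tau(z)\}\le\tau(z)\,{\rm vol}(\mathcal X_n)+o(1/n)$, so
$$\tau(z)\gtrsim z .\tag{26}$$
For any $z\in[a_n,1]$ there is a bandwidth with $h^{2s}\asymp z$, and it satisfies $h^{-d/2}/n\le Cz$.

*The bound on $R_n$.* Let $b=a_n+b_n(\Delta)$ and $z=\Lambda b$, where $\Lambda$ is a large power of $\log n$. If $z>\Delta$, there is nothing to prove. Suppose $z\le\Delta$, and take $h^{2s}\asymp z$.

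By (20) and the bound on $K_I$, there is $c_1>0$ such that a flat cell is regular whenever
$$nF_0(I)\ge4\log^2n\quad\text{and}\quad\int_I|g-f_0|\le c_1F_0(I).$$
If the second condition fails, then $F_0(I)\le CH_I^2(g,f_0)$. The union $A$ of the irregular cells therefore satisfies $F_0(A)\lesssim\Delta+N_h/n$. Split $A$ according to whether $f_0<\tau(\Delta)$. By (C4),
$$N_hh^d={\rm vol}(A)\lesssim(\Delta+N_h/n)/\tau(\Delta),$$
with a factor that does not depend on $\Lambda$.

Since $b_n(\Delta)<b\le\Delta$, the definition (4) gives $\{nh^d\tau(\Delta)\}^{-1}\le Cb/\Delta$. For $\Lambda$ large enough, it follows that
$$\frac{N_h}n\le\frac z{2\Delta}\Big(\Delta+\frac{N_h}n\Big)\le\frac z2+\frac{N_h}{2n}.$$
Thus $N_h/n\le z$, and $R_n\le Cz\lesssim\rho_n(\Delta)$.

*The bound on $\hat U$.* Now let $z=\Delta+a_n+b_n(\Delta)$. If $z>1/2$, take $h=\nu=1$. No cell is then flat, so $\hat U\lesssim1$. Otherwise take $h^{2s}\asymp z$, and let $\nu$ be the largest allowed threshold not exceeding $\tau(z)h^d/4$. It exists by (26), and $\nu\asymp\tau(z)h^d$. By (4), (26) and $z\ge a_n$,
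$$\Delta/(n\nu)\le Cz,\qquad1/(n^2\nu)\lesssim z .$$

We have $\Theta_I\le CH_I^2(g,\hat f)\{1+P(I)/\hat F(I)\}$. By (19) and (24), the active cells contribute
$$\sum\Theta_I\lesssim(\Delta+1/n)\{1+(n\nu)^{-1}\}\lesssim z .$$

It remains to bound $P(E)+\hat F(E)$. The squared Hellinger distances among $g$, $\hat f$ and $f_0$ are all $\lesssim z$. A cell with $P_1(I)>4\hat F(I)+n^{-1}\log^2n$ has $P(I)\ge2\hat F(I)$, and hence $P(I)+\hat F(I)\le CH_I^2(g,\hat f)$. The rest of $E$ is covered by the following sets.

* The set $\mathcal X\setminus\mathcal X_n$ and the cells which are not flat. Their $F_0$-mass is $\lesssim z$.
* The flat cells with $F_0(I)<2\nu$. They lie in $\{f_0<\tau(z)\}$, which has $F_0$-mass at most $z$.
* The cells with $\hat F(I)<\nu\le F_0(I)/2$. They satisfy $F_0(I)\le CH_I^2(\hat f,f_0)$.

The union of these sets has mass $\lesssim z$ under $F_0$, and hence under $P$ and $\hat F$. Thus $\Theta\lesssim z$, and (25) gives $\hat U\lesssim z$. This proves (12).

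### A.6 Proof of (13)

We use a bound for sums of bumps. Let $u_Q$ be smooth functions compactly supported inside disjoint cubes $Q$ of sides $h_Q$. Suppose $|\partial^ju_Q|\le A_Qh_Q^{-|j|}$ for $|j|\le r+1$. Then
$$\Big|\sum_Qu_Q\Big|_s^2\le C\sum_QA_Q^2h_Q^{d-2s}.\tag{27}$$
Indeed, $\|\nabla_y^{r+1}u_Q\|_2^2\le CA_Q^2h_Q^d\min(1,|y|/h_Q)^{2r+2}$, and at most $r+2$ of these differences are nonzero at any point.

Let $\mathcal W$ consist of the maximal dyadic cubes with ${\rm diam}\,Q\le\frac12\inf_Q\eta$. They partition $\mathcal X$. On each of them $\eta\asymp h_Q$ and $f_0$ varies by a bounded factor. By (C2),
$$\sum_{Q\in\mathcal W}F_0(Q)h_Q^{-2s}\le C .\tag{28}$$
In the constructions below, the bounds on smoothness and on exponential moments do not depend on $M$. The densities therefore belong to $\mathcal G_s$ once $M_0$ is large enough.

**Case 1: $m\le a_n/\Lambda$.** We follow Ingster (1987). Divide one fixed cube of $\mathcal W$ into cubes $I$ with $h^{2s}\asymp m$. Fix a $(p+2)$-dimensional space of smooth functions compactly supported in the open unit cube. For each $I$, some element of unit norm, rescaled to a function $\zeta_I$ on $I$, satisfies $\int\zeta_If_0=0$ and $\int t\,\zeta_If_0=0$.

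Let $\Pi_0$ be the point mass at $f_0$. Let $\Pi_1$ be the law of $g=f_0(1+\sqrt m\sum\pm\zeta_I)$, with independent symmetric signs. By (27), $g\in\mathcal G_s$. The mean of $t$ is the same under $g$ and $f_0$, so $D(g)=D(g,f_0)\asymp m$. The chi-squared divergence between the marginal laws is at most
$$\prod_I\cosh\Big(3nm\int\zeta_I^2f_0\Big)-1\le\exp\{Cn^2m^{2+d/(2s)}\}-1\longrightarrow0 .$$

**Case 2: $m>a_n/\Lambda$ and $nm^2<\Delta$.** Here $1/n<m<\Delta$. Take a single fixed function $\zeta$ as above, and put $g_u=f_0(1+u\zeta)$. Then $D(g_u)=D(g_u,f_0)\asymp u^2$ for small $u$, and this function is convex in $u$.

Use point masses at $u=(1-\beta)\sqrt\Delta$ and $u=\sqrt\Delta$, where $\beta=m/(\Delta\log n)$. By convexity, the two values of $D$ differ by at least $cm/\log n$. The KL divergence between the two laws of the sample is at most $Cn\beta^2\Delta$, which tends to zero.

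**Case 3: $m>a_n/\Lambda$ and $nm^2\ge\Delta$.** Here $m>1/n$, and the condition $4\Lambda m\le\rho_n(\Delta)$ forces $b_n(\Delta)\ge2\Lambda m$. Put $z=m\vee\Delta$, so that $z\le1/\Lambda$. By (4),
$$n\,m^{1+d/(2s)}\tau(z)\le\Delta/\Lambda .\tag{29}$$
Let $T=\Lambda z/\Delta$. By (26) and (29), $\Lambda\le T\le n^C$. In what follows, the powers hidden in $\lesssim$ do not depend on $\Lambda$.

*Step 1: a region of low density.* We find finitely many disjoint dyadic cubes $Q$, each inside a cube of $\mathcal W$, such that
$$f_0\le C\tau(z)\text{ on }Q,\qquad h_Q^{2s}\ge cz,\qquad\sum F_0(Q)\asymp z,\qquad\sum F_0(Q)h_Q^{-2s}\le C .\tag{30}$$
The cubes of $\mathcal W$ which meet $\{f_0\le\tau(z)\}$ have total mass at least $z$. Discard those with $h_Q^{2s}<cz$. By (28), this removes mass at most $z/2$ if $c$ is small. If every remaining cube has mass at most $z$, collect cubes until their mass reaches $z/4$. Then (30) holds.

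Otherwise, take a cube $Q'$ of mass greater than $z$, and use a single dyadic subcube $Q$ with $F_0(Q)\asymp z$. We need only check that $z\le Ch_Q^{2s}$. If $s\le d/2$, this follows from
$$F_0(Q)h_Q^{-2s}\le CF_0(Q')h_{Q'}^{-2s}\le C .$$
If $s>d/2$, then (29), $nm^2\ge\Delta$ and $m\le z$ give
$$h_Q^d\ge cz/\tau(z)\ge cz\,m^{d/(2s)-1}\ge cz^{d/(2s)} .$$

*Step 2: the densities.* Let $B$ be the union of the cubes concentric with the chosen ones and of half their side. Let $\chi$ be a sum of rescaled copies of a fixed smooth cutoff, one inside each $Q$, with $0\le\chi\le1$ and $\chi=1$ on $B$. Put
$$\epsilon=(m/z)^{1/2},\qquad\lambda_0=f_0\{1-(1-\epsilon)\chi\}^2 .$$
Write $\lambda_0(A)=\int_A\lambda_0$. Then $\lambda_0(B)\asymp m$, and $|\sqrt{\lambda_0}|_s\le C$ by (27) and (30). Let $Z_0=\int\lambda_0=1-O(z)$ and $g_0=\lambda_0/Z_0$. If $m\ge\Delta$, then $g_0=f_0$. Otherwise $z=\Delta$, and
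$$Z_0D(g_0,f_0)\le D(\lambda_0,f_0)\le\sum F_0(Q).$$
In both cases $D(g_0,f_0)\le C\Delta$.

By (30), we can tile $B$ by cubes $I$ of a common side $h$ with $h^{2s}\asymp m$. By (29) and (17),
$$\lambda_0(I)\le C\epsilon^2\tau(z)h^d\le\frac C{nT},\qquad\int_BW^2\lambda_0\lesssim m .\tag{31}$$
Let $\varphi=\phi^{2r+2}$, where $\phi$ is a nonzero smooth function compactly supported in the open unit cube, with $0\le\phi\le1$. Let $\varphi_I$ be its copy on $I$. For numbers $U_I\in[-1/2,T]$, put
$$\lambda_U=\lambda_0\Big(1+\sum_IU_I\varphi_I\Big),\qquad Z_U=\int\lambda_U,\qquad g_U=\lambda_U/Z_U .$$
Since $|\partial^j\varphi|\le C\phi^{2r+2-|j|}$, the chain rule bounds the derivatives of $(1+u\varphi)^{1/2}$ up to order $r+1$ by $C(1+|u|)^{1/2}$, for all $u\ge-1/2$. Hence (27) gives
$$|\sqrt{\lambda_U}|_s^2\le C+Cm^{-1}\sum_I\lambda_0(I)(1+|U_I|).\tag{32}$$

*Step 3: the priors.* We match moments by duality, as in Lepski et al. (1999), Wu and Yang (2016) and Canonne et al. (2022). For a polynomial $v$ of degree at most $L$, Markov's inequality for derivatives gives $\|v''\|_\infty\le4L^4T^{-2}\|v\|_\infty$ on $[-1/2,T]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on this interval, of total variation at most $L^4/T^2$, such that
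$$\int v\,{\rm d}\omega=\tfrac12v(\tfrac12)+\tfrac12v(-\tfrac12)-v(0)$$
for all such $v$. Thus the measures
$$\delta_0+\omega^+\qquad\text{and}\qquad\tfrac12\delta_{1/2}+\tfrac12\delta_{-1/2}+\omega^-$$
have the same moments of orders $0,\dots,L$. Normalise them. Draw the $U_I$ independently from the first under $\Pi_0$, and from the second under $\Pi_1$. Call $I$ *exceptional* if $U_I$ comes from the component $\omega^+$ or $\omega^-$. This has probability at most $L^4/T^2$.

*Step 4: separation.* Let $V=\int(1,t)(\lambda_U-\lambda_0)$. We have the identity
$$D(g_U,f_\theta)=Z_U^{-1}\Big\{D(\lambda_U,\lambda_0)+Z_U-Z_0+\int\lambda_U\log\frac{\lambda_0}{f_\theta}\Big\}-\log Z_U .$$
On $B$, the function $\log(\lambda_0/f_\theta)$ is affine in $t$ with coefficients $O(\log n)$. Also $\int\lambda_0\log(\lambda_0/f_\theta)=O(1)$. For small $V$ it follows that, uniformly in $\theta$,
$$D(g_U,f_\theta)=D(g_0,f_\theta)+D(\lambda_U,\lambda_0)/Z_U+O(|V|\log n).\tag{33}$$

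Consider the contributions of the exceptional cubes to $D(\lambda_U,\lambda_0)$, to $V$ and to the sum in (32). By (31), their expected absolute values are
$$\lesssim m/T=\min(m,\Delta)/\Lambda .$$
Under $\Pi_0$, the other cubes contribute nothing to $D(\lambda_U,\lambda_0)$ or $V$. Under $\Pi_1$, each of them contributes an amount $\asymp\lambda_0(I)$ to $D(\lambda_U,\lambda_0)$. Their total contribution to $V$ is centred, and by (31) its second moment is $\lesssim m/(nT)\le m^2/\Lambda$.

Take $\Lambda$ large, and apply Markov's inequality and (33). W.h.p.,
$$\begin{aligned}&D(g_U,f_0)\le C\Delta,&&D(g_U)=D(g_0)+o(m)&&\text{under }\Pi_0,\\&D(g_U,f_0)\le C(\Delta+m),&&D(g_U)\ge D(g_0)+cm&&\text{under }\Pi_1.\end{aligned}$$
Also, w.h.p., $Z_U=1+o(1)$ and the right side of (32) is bounded. Outside the exceptional cubes, $\lambda_U\le3f_0/2$. The exceptional cubes contribute at most $CL^4/T=o(1)$ in expectation to $\int e^{|x|/M}\lambda_U$. Hence $g_U\in\mathcal G_s$ w.h.p.

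*Step 5: the marginal laws are close.* Consider a Poisson process with intensity $4n\lambda_U$. Under each prior, its restrictions to the cubes $I$ and to the complement of $B$ are independent. The last restriction has the same law under both priors.

Let $\mathbb P_{I,u}$ be the law on $I$ when $U_I=u$. A Poisson law with intensity measure $A$ is the convolution exponential of $A-|A|\delta_\emptyset$, where $A$ is regarded as a measure on one-point configurations and $|A|$ is its mass. Differentiation in $u$ therefore convolves $\mathbb P_{I,u}$ with a fixed signed measure of total variation at most $8n\lambda_0(I)$. The $j$th derivative thus has total variation at most $\{8n\lambda_0(I)\}^j$.

Expand to order $L$ about $u=0$, and use the equality of moments. By (31), the two mixtures are at total variation distance at most
$$2\sum_I\frac{\{8nT\lambda_0(I)\}^{L+1}}{(L+1)!}\le\frac{nT\,C^{L+1}}{(L+1)!}\longrightarrow0 .$$
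W.h.p. the process has at least $3n$ points. Given $U$ and their number, $3n$ of them chosen at random form an independent sample from $g_U$. The marginal laws of the sample are therefore also at distance $o(1)$.

Finally, condition each prior on the high-probability events of Step 4. This changes the marginal laws by $o(1)$, and completes the proof of (13).
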